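\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Self-concordance of the log normalising constants of Bingham and related directional distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the log normalising constant of the Bingham distribution on $S^{p-1}$ is self-concordant with an absolute constant. In other words, the skewness of every quadratic form is bounded independently of the dimension and the parameter. The same holds for complex matrix Bingham distributions with any fixed weight matrix. For the Bingham distribution on $r$-dimensional subspaces of $\R^p$, and the matrix Fisher distribution on $r$-frames with $r<p$, the constant is polynomial in $r$ and independent of $p$. For real matrix Bingham distributions with any fixed weight matrix it depends only on $p$. It follows that Wilks' theorem holds for these families uniformly over the whole parameter space. On the sphere, the mean log-likelihood is maximised to within $\varepsilon$ by $O(\sqrt p\log(1/s_{\min})+\log\log(1/\varepsilon))$ Newton steps, where $s_{\min}>0$ is the least eigenvalue of the scatter matrix.
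\end{abstract}

\section{Introduction}

Let $X$ be a bounded random element of a Euclidean space, with law $P_0$. It generates the exponential family
\begin{align*}
 P_\theta(dx)=e^{\ip{\theta}{x}-\psi(\theta)}P_0(dx),
 \qquad
 \psi(\theta)=\log\int e^{\ip{\theta}{x}}P_0(dx).
\end{align*}
Let $U$ be uniform on the $p\times r$ real or complex matrices with orthonormal columns, and use the trace inner product. The choice $X=UBU^*$, with a fixed Hermitian weight matrix $B$, gives the \emph{matrix Bingham family}. For $B=I_r$ this is a model for subspaces, and for real $U$ with $r=1$ it is the Bingham family on $S^{p-1}$. The choice $X=U$, with $U$ real, gives the \emph{matrix Fisher family}. See \citet{MJ} for background.

Much work has gone into evaluating $\psi$. \citet{KW} gave saddlepoint approximations. \citet{SK} derived a Pfaffian system for the Bingham case and combined it with the holonomic gradient descent (HGD) of \citet{Nak}. They left the convergence of their discrete Newton iteration as an expectation, and did not bound the number of steps needed to follow its continuous version. A related difficulty arises once the maximum likelihood estimate (MLE) has been found. The usual $\chi^2$ approximation is justified for a fixed parameter, whereas directional data may be very concentrated in some directions and diffuse in others. The Fisher information is then almost singular.

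Both difficulties are resolved by one inequality. A convex function $\psi$ is \emph{$M$-self-concordant} if $|D^3\psi(\theta)[h,h,h]|\leq M\,(D^2\psi(\theta)[h,h])^{3/2}$ for all $\theta$ and $h$. For an exponential family this reads
\begin{align}
 |\E_\theta(T-\E_\theta T)^3|\leq M(\Var_\theta T)^{3/2},
 \qquad T=\ip{h}{X}.
 \label{eq:sc}
\end{align}
We establish \eqref{eq:sc} with the following values of $M$, where $c_1$ and $c_2$ are absolute constants.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
family & $M$ & statement\\
\hline
Bingham on $S^{p-1}$ & $c_1$ & Theorem~\ref{thm:real}\\
complex matrix Bingham, any $p$, $r$, $B$ & $c_1$ & Corollary~\ref{cor:complex}\\
real matrix Bingham, $B=I_r$ & $c_1r^{c_2}$ & Theorem~\ref{thm:real}\\
matrix Fisher, $r<p$ & $c_1r^{c_2}$ & Theorem~\ref{thm:fisher}\\
Fisher on $SO(p)$ & $c_1p^{c_2}$ & Theorem~\ref{thm:fisher}\\
real matrix Bingham, any $B$ & a function of $p$ & Theorem~\ref{thm:weights}\\
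\hline
\end{tabular}
\end{center}

The closest earlier result is due to \citet{BE}, who proved \eqref{eq:sc} with $M=2$ for log-concave laws. Our laws live on curved manifolds and are not log-concave. Boundedness of $X$ gives only the weaker inequality used by \citet{Bach}, in which one standard deviation is replaced by the range of $T$. That inequality deteriorates as the concentration grows. \citet{WZZ} study uniform asymptotics and the entropy of the Bingham distribution, and \citet{LV} solve the likelihood equations on complex Grassmannians by the ellipsoid method. To our knowledge, \eqref{eq:sc} is new already for the sphere.

The proof has two parts. The first shows that self-concordance of an invariant function of a matrix can be checked on diagonal matrices, at the cost of an absolute factor. This problem goes back to a question of Tun\c{c}el, and \citet{PS} treated symmetric matrices of order two. The second part uses coordinates in which the diagonal of $X$ is quadratic, and the density is a Gaussian factor times a negative power of a determinant. We control this singular factor by localisation. The coordinates are a real form of the symplectic coordinates studied by \citet{DL}. The use of localisation for polynomials is familiar from the log-concave setting (e.g.\ \citealp{CW}).

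Section 2 recalls the facts on self-concordance that we need. Section 3 proves the bounds in the table, with two lemmas deferred to the appendices. Section 4 applies them to the computation of the MLE and to likelihood inference. A short discussion ends the paper.

\section{Review of self-concordant functions}

We write $a\lesssim b$ if $a\leq cb$ for an absolute constant $c$. The letter $c$ may change from line to line.

If $\psi$ is $M$-self-concordant, then $M^2\psi/4$ is $2$-self-concordant. Let $f$ be a $2$-self-concordant function with positive definite Hessian on an open convex set, tending to infinity at any boundary point. Put $\|h\|_\theta^2=D^2f(\theta)[h,h]$ and $\rho=\|\theta'-\theta\|_\theta$. The following facts are in Section 4.1 of \citet{Nes}. We have
\begin{align}
 |D^3f(\theta)[u,v,w]|&\leq2\|u\|_\theta\|v\|_\theta\|w\|_\theta,
 \label{eq:tri}\\
 \ip{\nabla f(\theta')-\nabla f(\theta)}{\theta'-\theta}&\geq\rho^2/(1+\rho).
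 \label{eq:mono}
\end{align}
If $\rho<1$, then $\theta'$ belongs to the domain and
\begin{gather}
 (1-\rho)\|h\|_\theta\leq\|h\|_{\theta'}\leq\|h\|_\theta/(1-\rho),
 \label{eq:stable}\\
 f(\theta')-f(\theta)-\ip{\nabla f(\theta)}{\theta'-\theta}\leq\frac{\rho^2}{2(1-\rho)}.
 \label{eq:upper}
\end{gather}
The \emph{Newton decrement} $\lambda$ at $\theta$ is the norm of $\nabla f(\theta)$ dual to $\|\cdot\|_\theta$. It satisfies
\begin{align}
 \frac{\lambda^2}{1+\lambda}\leq2\{f(\theta)-\inf f\}\leq\frac{\lambda^2}{1-\lambda},
 \label{eq:gap}
\end{align}
where the upper bound requires $\lambda<1$. In that case a minimiser $\hat\theta$ exists, and
\begin{align}
 \|\hat\theta-\theta\|_\theta\leq\frac{\lambda}{1-\lambda},
 \qquad
 \lambda^+\leq\Big(\frac{\lambda}{1-\lambda}\Big)^2,
 \label{eq:newton}
\end{align}
where $\lambda^+$ is the decrement after one Newton step.

\begin{example}\label{ex:lc}
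A log-concave law on the line has skewness at most $2$ in absolute value \citep{BE}. Tilting and linear maps preserve log-concavity, so every log-concave $P_0$ satisfies \eqref{eq:sc} with $M=2$.

This already covers some Fisher families. If $U$ is real and $k+r\leq p$, its first $k$ rows have a density proportional to
\begin{align}
 \det(I-Z^\top Z)^{(p-k-r-1)/2},\qquad Z^\top Z<I
 \label{eq:corner}
\end{align}
\citep[Chapter 7]{Eaton}. After a rotation, two given $p\times r$ matrices $\theta$ and $h$ vanish outside their first $2r$ rows. For $k=2r$ and $p\geq3r+1$ the density \eqref{eq:corner} is log-concave. Hence $M=2$ for the matrix Fisher family in this range.
\qed
\end{example}

\begin{example}
The Fisher--Bingham family on the sphere is not self-concordant with any constant. Take a density proportional to $\exp(ax_1^2+bx_1)$ and let $a\to\infty$. Then $x_1$ tends in law to a variable on $\{\pm1\}$ with odds $e^{2b}$, whose skewness is unbounded in $b$. The parameter $\diag(a,\ldots,a,b)$ has the same effect in the Fisher family on $O(p)$. This is why we require $r<p$ for frames.
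\qed
\end{example}

\section{Self-concordance for the Bingham and Fisher distributions}

We first reduce the problem to diagonal $\theta$ and $h$, which settles the complex case. We then treat real subspaces, real frames and general real weights.

\subsection{Reduction to diagonal matrices}

Let $\mathcal E$ be one of the following spaces of $p\times p$ matrices, with its group action:
\begin{itemize}
 \item[(A)] real symmetric or complex Hermitian matrices, under orthogonal or unitary conjugation;
 \item[(D)] all real matrices, under left and right multiplication by $SO(p)$.
\end{itemize}
Every orbit meets the space of real diagonal matrices, which we identify with $\R^p$. Let $\epsilon_1,\ldots,\epsilon_p$ be its standard basis. The \emph{roots} are the vectors $\epsilon_i-\epsilon_j$ in case (A) and $\pm\epsilon_i\pm\epsilon_j$ in case (D), with $i\neq j$. For each root $\alpha$, the reflection $s_\alpha\theta=\theta-\ip{\alpha}{\theta}\alpha$ is induced by the group.

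Let $f$ be as in Section 2, defined on a subset of $\R^p$ and invariant under these reflections. Put
\begin{align*}
 a_\alpha=\ip{\alpha}{\theta},\qquad
 u_\alpha=\ip{\alpha}{\nabla f(\theta)},\qquad
 g_\alpha=u_\alpha/a_\alpha.
\end{align*}
Since $u_\alpha$ changes sign under $s_\alpha$, we have
\begin{align}
 g_\alpha(\theta)=\frac12\int_0^1\|\alpha\|_{\theta_v}^2\,dv,
 \qquad\theta_v=(1-v)\theta+vs_\alpha\theta.
 \label{eq:g}
\end{align}
This defines $g_\alpha$ as a positive $C^1$ function on the whole domain.

\begin{lemma}\label{lem:roots}
At every point, $|D\log g_\alpha[h]|\leq12\|h\|_\theta$. Moreover, if $\alpha$, $\beta$ and $\gamma=\alpha+\beta$ are roots and $a_\alpha,a_\beta>0$, then
\begin{align}
 \frac{|g_\alpha-g_\beta|}{a_\gamma}
 =\frac{|g_\beta-g_\gamma|}{a_\alpha}
 =\frac{|g_\gamma-g_\alpha|}{a_\beta}
 \lesssim\sqrt{g_\alpha g_\beta g_\gamma}.
 \label{eq:triple}
\end{align}
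\end{lemma}

\begin{proof}
Norms without a subscript are taken at $\theta$. Since $g_{-\alpha}=g_\alpha$, we may assume $a_\alpha\geq0$. Put $t_\alpha=\|s_\alpha\theta-\theta\|=a_\alpha\|\alpha\|$. Call $\alpha$ \emph{near} if $t_\alpha\leq1/2$ and \emph{far} otherwise.

Let $\alpha$ be near. By \eqref{eq:stable}, the norms at $\theta_v$ and at $\theta$ agree within a factor $2$, so $g_\alpha\geq\|\alpha\|^2/8$. By invariance, $\|s_\alpha h\|_{s_\alpha\theta}=\|h\|$. Hence $(1-v)h+vs_\alpha h$ has norm at most $4\|h\|$ at $\theta_v$. Differentiating \eqref{eq:g} and using \eqref{eq:tri}, we get $|Dg_\alpha[h]|\leq8g_\alpha\|h\|$.

Let $\alpha$ be far. We claim that
\begin{align}
 \|\alpha\|\leq6u_\alpha,\qquad
 |\ip{\alpha}{h}|\leq6a_\alpha\|h\|\quad\text{for all }h.
 \label{eq:far}
\end{align}
The first inequality follows from \eqref{eq:mono} with $\theta'=s_\alpha\theta$, which gives $2a_\alpha u_\alpha\geq t_\alpha^2/(1+t_\alpha)$. If the second fails, there is a vector $k$ with $\ip{\alpha}{k}=a_\alpha$ and $\rho=\|k\|<1/6$. The point $\theta-k$ is fixed by $s_\alpha$, so $k$ and $s_\alpha k$ have the same norm there. By \eqref{eq:stable},
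\[
 t_\alpha=\|k-s_\alpha k\|\leq\rho+\rho/(1-\rho)^2<1/2,
\]
a contradiction. Since $|Du_\alpha[h]|\leq\|\alpha\|\|h\|$, the first assertion of the lemma follows from \eqref{eq:far}.

We turn to \eqref{eq:triple}. Put $x=u_\alpha a_\beta$ and $y=u_\beta a_\alpha$. Each of the three quotients equals $|x-y|/(a_\alpha a_\beta a_\gamma)$. Note that $\ip{\alpha}{\beta}=-1$ and $s_\alpha\beta=\gamma$.

Suppose that $\alpha$ is near. We have $g_\gamma(\theta)=g_\beta(s_\alpha\theta)$, so the first assertion, integrated along $\theta_v$, gives $|\log(g_\gamma/g_\beta)|\leq24t_\alpha\leq12$. Therefore
\[
 |g_\beta-g_\gamma|/a_\alpha\lesssim\|\alpha\|\sqrt{g_\beta g_\gamma}\lesssim\sqrt{g_\alpha g_\beta g_\gamma}.
\]
The same argument applies if $\beta$ is near.

If both are far, \eqref{eq:far} gives $1=|\ip{\alpha}{\beta}|\leq6a_\alpha\|\beta\|\leq36y$, and likewise $1\leq36x$. Hence
\[
 (x-y)^2\leq36xy(x+y)\leq36\,a_\alpha a_\beta a_\gamma\,u_\alpha u_\beta u_\gamma,
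\]
which proves \eqref{eq:triple}.
\end{proof}

\begin{theorem}\label{thm:lift}
Let $F$ be an invariant convex $C^3$ function on an invariant open convex subset of $\mathcal E$, tending to infinity at any boundary point. If its restriction $f$ to the diagonal matrices is $M$-self-concordant, with $M>0$, then $F$ is $cM$-self-concordant for an absolute constant $c$.
\end{theorem}

\begin{proof}
By scaling we take $M=2$. We may also assume that $D^2f$ is positive definite, by adding $\varepsilon\ip{x}{x}$ to $F$ and letting $\varepsilon\to0$ at the end. By invariance and continuity, it suffices to work at a diagonal $\theta$ at which no $a_\alpha$ vanishes. Below we use only the roots with $a_\alpha>0$.

The off-diagonal matrices form an orthogonal sum of spaces $\mathcal E_\alpha$. To each $e\in\mathcal E_\alpha$ we attach a skew operator $Z_e$ on $\mathcal E$, coming from the Lie algebra of the group. Write $E_{ij}$ for the matrix units.
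\begin{itemize}
 \item For $\alpha=\epsilon_i-\epsilon_j$, the elements are $e=zE_{ij}+\bar zE_{ji}$, with $z$ real or complex as appropriate, and $Z_ex=[\bar zE_{ji}-zE_{ij},x]$.
 \item For $\alpha=\pm(\epsilon_i+\epsilon_j)$, they are $e=z(E_{ij}-E_{ji})$, and $Z_ex=\pm(ex+xe)$.
\end{itemize}
Matrix multiplication shows that $Z_eh=\ip{\alpha}{h}e$ for diagonal $h$, and that $Z_ev=-\ip{e}{v}\alpha$ for $v\in\mathcal E_\alpha$. For $v\in\mathcal E_\beta$ with $\beta\neq\alpha$, it shows that $Z_ev=0$ if $\ip{\alpha}{\beta}=0$, and that $Z_ev\in\mathcal E_{\pm s_\alpha\beta}$ otherwise. In the Frobenius norm, $|Z_ev|\leq2|e||v|$.

Invariance gives $DF(x)[Z_ex]=0$ for all $x$. In particular $\nabla F(\theta)=\nabla f(\theta)$. Differentiating once, we obtain
\[
 a_\alpha D^2F[e,v]=-\ip{\nabla f}{Z_ev}=u_\alpha\ip{e}{v}\qquad(v\in\mathcal E).
\]
Thus, for $H=h+\sum_\alpha e_\alpha$ with $h$ diagonal and $e_\alpha\in\mathcal E_\alpha$,
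\begin{align}
 D^2F[H,H]=\|h\|_\theta^2+\sum_\alpha k_\alpha^2,
 \qquad k_\alpha=\sqrt{g_\alpha}\,|e_\alpha|.
 \label{eq:hess}
\end{align}
A second differentiation gives
\[
 a_\alpha D^3F[e,v,w]=-D^2F[Z_ev,w]-D^2F[v,Z_ew].
\]
For $e\in\mathcal E_\alpha$, $v\in\mathcal E_\beta$, $w\in\mathcal E_\gamma$ and diagonal $h$, this yields
\begin{gather*}
 D^3F[e,h,h]=0,\qquad D^3F[e,v,h]=\ip{e}{v}Dg_\alpha[h],\\
 D^3F[e,v,w]=\frac{g_\beta-g_\gamma}{a_\alpha}\ip{Z_ev}{w}.
\end{gather*}
The last expression vanishes unless one of $\alpha,\beta,\gamma$ is the sum of the other two. By Lemma~\ref{lem:roots},
\[
 |D^3F[H,H,H]|\lesssim\|h\|_\theta^3+\|h\|_\theta\sum_\alpha k_\alpha^2+\sum k_\alpha k_\beta k_\gamma,
\]
where the last sum runs over such triples. The supports of the roots in a triple are $\{i,j\}$, $\{j,l\}$ and $\{l,i\}$ for distinct $i,j,l$. Let $K$ be the symmetric matrix whose $(i,j)$ entry is the sum of the at most two $k_\alpha$ with support $\{i,j\}$. The last sum is at most $\tr K^3\leq|K|^3\lesssim(\sum k_\alpha^2)^{3/2}$. Comparison with \eqref{eq:hess} finishes the proof.
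\end{proof}

\begin{corollary}\label{cor:complex}
The complex matrix Bingham family is self-concordant with an absolute constant, for all $p$, $r$ and $B$.
\end{corollary}

\begin{proof}
The law $P_0$ is the invariant law on the Hermitian matrices with a given spectrum. By continuity of moments, we may assume that the eigenvalues are distinct. The eigenvalues of the leading principal submatrices of $X$ are then uniformly distributed on a convex polytope, the Gelfand--Tsetlin polytope \citep{Bar}. The diagonal of $X$ is an affine function of them, so its law is log-concave. Apply Example~\ref{ex:lc} and Theorem~\ref{thm:lift}.
\end{proof}

\subsection{Real spheres and Grassmannians}

In the real case the diagonal of $X$ need not be log-concave: on the circle, $x_1^2$ has the arcsine law. We use a weaker property. Say that a real random variable $T$ has \emph{scale ratio at most $R$} if there are no $m\in\R$ and $s>0$ such that
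\[
 P(|T-m|<s)\geq\tfrac14\quad\text{and}\quad P(|T-m|>Rs)\geq\tfrac14.
\]
For a single law this says nothing about tails. It does control them when it holds for all tilts.

\begin{lemma}\label{lem:tilt}
Let $T$ be bounded, with mean $m$ and variance $\sigma^2$. Suppose that $T$ has scale ratio at most $R\geq1$ under each law $P_t\propto e^{tT}P$, $t\in\R$. Then $\E|T-m|^3\lesssim R^3\sigma^3$.
\end{lemma}

\begin{proof}
Assume $\sigma>0$. Let $A=\{|T-m|<2\sigma\}$, $A'=\{|T-m|\leq2R\sigma\}$ and $\tau=1/(20R\sigma)$. Chebyshev's inequality gives $P(A)\geq3/4$. For $|t|\leq\tau$ we have $|t(T-m)|\leq1/10$ on $A'$, so
\[
 P_t(A)\geq\tfrac34e^{-1/5}P_t(A')\geq\tfrac12P_t(A').
\]
If $P_t(A')\geq1/2$, then $P_t(A)\geq1/4$, and the hypothesis forces $P_t(A')>3/4$. By continuity in $t$, we conclude that $P_t(A')>3/4$ throughout $[-\tau,\tau]$. Hence $\E e^{\pm\tau(T-m)}\leq\frac43e^{1/10}$, and the bound follows.
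\end{proof}

The next lemma bounds the scale ratio. It is proved in Appendix~\ref{app:needle}. Inequalities and concavity for symmetric matrices refer to the positive semidefinite order.

\begin{lemma}\label{lem:needle}
Let $S(y)$ be a concave function from $\R^n$ to the symmetric $r\times r$ matrices, with entries that are polynomials of degree at most two. Assume that $\{S>0\}$ is bounded. Let $\mu$ be a probability law on this set with density proportional to $g\,(\det S)^{-\kappa}$, where $g$ is positive and log-concave on $\R^n$ and $0\leq\kappa\leq1/2$. Suppose that, for some $K\geq r+4$,
\begin{align}
 \mu(S>I/K)\geq0.99,\qquad\E_\mu(1+\tr S/K)^{r+4}\leq2.
 \label{eq:good}
\end{align}
Then every polynomial of degree at most two has scale ratio at most $cK^{14}$ under $\mu$.
\end{lemma}

To verify \eqref{eq:good} without dependence on $p$, we need some estimates on a single sphere. For an $n\times n$ matrix $\Lambda\geq0$, let $z$ have density proportional to
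\begin{align}
 (1-|z|^2)^{-1/2}e^{-z^\top\Lambda z},\qquad|z|<1.
 \label{eq:ball}
\end{align}
Put $w=1-|z|^2$ and $m(\Lambda)=\E w$. With a random sign, $(\pm\sqrt w,z)$ is a Bingham vector on $S^n$, and its first coordinate lies along a modal axis. The following lemma is proved in Appendix~\ref{app:sphere}.

\begin{lemma}\label{lem:sphere}
For $\varepsilon>0$, integers $k\geq1$ and unit vectors $a$,
\begin{gather}
 P\{w\leq\varepsilon m(\Lambda)\}\lesssim\sqrt\varepsilon,
 \label{eq:small}\\
 \|w\|_{L^k}\lesssim k\,m(\Lambda),\qquad
 \|(a^\top z)^2\|_{L^k}\lesssim k^2m(\Lambda).
 \label{eq:mom}
\end{gather}
If $0\leq\Lambda'\leq\Lambda$ and $\Lambda-\Lambda'$ has rank less than $r$, where $r\leq n$, then
\begin{align}
 m(\Lambda)/r\leq m(\Lambda')\leq m(\Lambda).
 \label{eq:rank}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:real}
The real matrix Bingham family with $B=I_r$ is $c_1r^{c_2}$-self-concordant for every $p$, where $c_1$ and $c_2$ are absolute. In particular, the Bingham family on $S^{p-1}$ is $c_1$-self-concordant.
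\end{theorem}

\begin{proof}
The case $r=p$ is trivial. Replacing $X$ by $I-X$ if necessary, we assume $1\leq r\leq n=p-r$. By Theorem~\ref{thm:lift} and Lemma~\ref{lem:tilt}, it is enough to bound the scale ratio of $\ip{h}{X}$ under $P_\theta$ for all diagonal $\theta$ and $h$. After a permutation, $\theta_1\geq\cdots\geq\theta_p$.

Let $U_1$ consist of the first $r$ rows of $U$, and $U_2$ of the others. Take the polar decomposition $U_1=S^{1/2}Q$ and put $Y=U_2Q^\top$. The diagonal blocks of $X=UU^\top$ are
\[
 S=I-Y^\top Y\quad\text{and}\quad YY^\top.
\]
Under $P_0$, the matrices $Y$ and $U_2$ have the same singular values, and both laws are invariant under $O(n)\times O(r)$. So the laws agree, and by \eqref{eq:corner} their density is proportional to $(\det S)^{-1/2}$. For diagonal $h$,
\[
 \ip{h}{X}=\sum_{i=1}^rh_i-\sum_{i=1}^r\sum_{j=1}^n(h_i-h_{r+j})Y_{ji}^2,
\]
which is quadratic in $Y$. Let $y_i$ be the columns of $Y$ and put $\Lambda_i=\diag(\theta_i-\theta_{r+j})_{j=1}^n\geq0$. Under $P_\theta$, the density of $Y$ is proportional to
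\begin{align}
 \exp\Big(-\sum_{i=1}^ry_i^\top\Lambda_iy_i\Big)(\det S)^{-1/2},\qquad S>0.
 \label{eq:chart}
\end{align}
We apply Lemma~\ref{lem:needle} to the rescaled matrix $\tilde S_{ij}=S_{ij}/\sqrt{m_im_j}$, where $m_i=m(\Lambda_i)$.

Fix $i$ and condition on the matrix $Y'$ of the remaining columns. Put $G=I-Y'Y'^\top$ and $y_i=G^{1/2}z$. Then $\det S=(1-|z|^2)\det G$. Thus $z$ has the law \eqref{eq:ball} with matrix $G^{1/2}\Lambda_iG^{1/2}$. This matrix has the same eigenvalues as $\Lambda_i-\Lambda_i^{1/2}Y'Y'^\top\Lambda_i^{1/2}$. By \eqref{eq:rank}, the conditional mean of $w=1-|z|^2$ lies in $[m_i/r,m_i]$, whatever the value of $Y'$. Also
\[
 (S^{-1})_{ii}=1/w,\qquad S_{ii}=w+z^\top Y'Y'^\top z,
\]
and $Y'Y'^\top\leq I$ has rank less than $r$. Hence \eqref{eq:small} and \eqref{eq:mom} give, conditionally and therefore unconditionally,
\[
 P_\theta\{(\tilde S^{-1})_{ii}\geq K/r\}\lesssim r/\sqrt K,
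 \qquad\|\tilde S_{ii}\|_{L^{r+4}}\lesssim r^3.
\]
Summing over $i$, we obtain
\[
 P_\theta(\tr\tilde S^{-1}\geq K)\lesssim r^2/\sqrt K,
 \qquad\|\tr\tilde S\|_{L^{r+4}}\lesssim r^4.
\]
So \eqref{eq:good} holds with $K=cr^5$ for a large absolute $c$. The scale ratio is therefore at most $cr^{70}$, which proves the theorem.
\end{proof}

\subsection{Frames and rotations}

\begin{theorem}\label{thm:fisher}
The Fisher family generated by the Haar law on $SO(p)$ is $c_1p^{c_2}$-self-concordant. The matrix Fisher family on $r$-frames in $\R^p$, with $r<p$, is $c_1r^{c_2}$-self-concordant. Here $c_1$ and $c_2$ are absolute.
\end{theorem}

\begin{proof}
Consider $SO(p)$ first. As before, it suffices to bound the scale ratio for diagonal $\theta$ and $h$. We may assume $\theta_1\geq\cdots\geq\theta_{p-1}\geq|\theta_p|$.

For a skew matrix $A$ with $S=I-A^\top A>0$, put $X=(A+S^{1/2})^2$. This parametrises the rotations without eigenvalue $-1$. A pair $\pm it_k$ of eigenvalues of $A$ corresponds to the rotation angle $\phi_k$ with $t_k=\sin(\phi_k/2)$. Let $\delta=1$ for odd $p$ and $\delta=0$ for even $p$. By Weyl's integration formulas, the radial parts of Haar measure and of Lebesgue measure on skew matrices are proportional to
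\[
 \prod_{k<l}(\cos\phi_k-\cos\phi_l)^2\prod_k(1-\cos\phi_k)^\delta d\phi_k
 \quad\text{and}\quad
 \prod_{k<l}(t_k^2-t_l^2)^2\prod_kt_k^{2\delta}dt_k,
\]
respectively. Hence under $P_0$ the density of $A$ is proportional to $\prod_k(1-t_k^2)^{-1/2}=(\det S)^{-1/4}$.

The symmetric part of $X$ is $I-2A^\top A$. So $\ip{h}{X}$ is quadratic in $A$, and the tilting factor is proportional to
\[
 g(A)=\exp\Big\{-2\sum_{i<j}(\theta_i+\theta_j)A_{ij}^2\Big\},
\]
which is log-concave.

It remains to check \eqref{eq:good}, with $p$ in place of $r$. Write $A^\top A=\sum_kt_k^2\Pi_k$, where $t_1>t_2>\cdots$ and the $\Pi_k$ are projections of rank two. Under $P_0$ the $t_k$ are independent of the $\Pi_k$. Given the $\Pi_k$, the function $g$ is non-increasing in each $t_k$, because $\tr(\theta\Pi_k)\geq\theta_{p-1}+\theta_p\geq0$. The $P_0$-density of the ordered $t_k$ is log-supermodular. The FKG inequality \citep{KR}, applied conditionally on the $\Pi_k$, therefore gives
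\[
 P_\theta(1-t_1^2\leq1/K)\leq P_0(1-t_1^2\leq1/K)\lesssim p/\sqrt K.
\]
The last step uses the fact that the mean density of the angles of a Haar rotation is at most $cp$ \citep[Chapter 3]{Meckes}. Since $\tr S\leq p$, condition \eqref{eq:good} holds with $K=cp^2$. Lemmas~\ref{lem:needle} and \ref{lem:tilt} and Theorem~\ref{thm:lift} prove the first statement.

For $r<p$, the first $r$ columns of a Haar rotation form a uniform frame. The function $\psi$ for frames is thus a restriction of that for $SO(p)$. This proves the second statement when $p\leq3r$, and Example~\ref{ex:lc} covers larger $p$.
\end{proof}

\subsection{General real weights}

\begin{theorem}\label{thm:weights}
For each $p$ there is a finite $M_p$ such that the real matrix Bingham family is $M_p$-self-concordant for all $r\leq p$ and all $B$.
\end{theorem}

\begin{proof}
We may assume that $X$ has distinct eigenvalues $b_1>\cdots>b_p$, that $\theta$ and $h$ are diagonal, and that the entries of $\theta$ are in decreasing order. Let $x^l$ be the eigenvalues of the leading $l\times l$ submatrix of $X$, so that $x^p=b$. Let $\Delta$ denote the absolute Vandermonde product, and put
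\[
 Q=\prod_{l=1}^{p-1}\Big\{\Delta(x^l)^{-2}\prod_{i,j}|x^l_i-x^{l+1}_j|\Big\}.
\]
For $k>0$ there is a constant $c_{k,p}$ such that $c_{k,p}\Delta(b)^{1-2k}Q^{k-1}$ is a probability density on the Gelfand--Tsetlin polytope. For $k=1/2$ it is the law of the array $(x^l)$ under $P_0$. For each $k$, the Laplace transform of the vector $(\sum_ix_i^l-\sum_ix_i^{l-1})_{l=1}^p$ is the multivariate Bessel function $J_k(\theta,b)$; see \citet{Ner} and \citet{GM}. \citet{GS} proved that $J_k(\theta,b)$ is bounded above and below by multiples of
\[
 e^{\ip{\theta}{b}}\prod_{i<j}\{1+(\theta_i-\theta_j)(b_i-b_j)\}^{-k},
\]
with positive constants depending only on $k$ and $p$.

Let $\nu$ be the law with $k=1$, tilted by $\theta$. It is log-concave. By the estimate just quoted, there is a number $q=q(\theta,b)>0$ such that $\E_\nu(Q/q)^{k-1}$ is bounded above and below in terms of $k$ and $p$. The law of the array under $P_\theta$ has density $\rho=Q^{-1/2}/\E_\nu Q^{-1/2}$ with respect to $\nu$. Taking $k=1/4$, $1/2$ and $3/2$, we see that $\E_\nu\rho^{3/2}$ and $\E_\nu\rho^{-1}$ are bounded in terms of $p$.

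A non-constant $\ip{h}{X}$ is an affine function of the array. Let $T$ be its standardisation under $\nu$. Log-concavity gives $\E_\nu|T|^9\lesssim1$ and $\E_\nu|T-m|\gtrsim1$ for all $m$. By H\"older's inequality,
\[
 \E_\theta|T|^3\leq(\E_\nu\rho^{3/2})^{2/3}(\E_\nu|T|^9)^{1/3},
 \qquad
 \E_\theta(T-m)^2\geq\frac{(\E_\nu|T-m|)^2}{\E_\nu\rho^{-1}}.
\]
So the skewness of $T$ under $P_\theta$ is bounded in terms of $p$.
\end{proof}

\section{Consequences for computation and inference}

In this section the family is $M$-self-concordant with $M\geq1$. Let $d\geq1$ be the dimension of the affine hull of the support. We restrict $\theta$ to the parallel linear space, so that the covariance $\Sigma_\theta=\nabla^2\psi(\theta)$ is invertible. Write
\[
 \eta(\theta)=\nabla\psi(\theta),\qquad
 \|h\|_\theta^2=\ip{h}{\Sigma_\theta h},\qquad
 \|v\|_{\theta,*}^2=\ip{v}{\Sigma_\theta^{-1}v}.
\]
For a sample with mean $s$, the mean log-likelihood is $\ell(\theta)=\ip{\theta}{s}-\psi(\theta)$. The facts of Section 2 apply to $-M^2\ell/4$, whose Newton decrement is $(M/2)\|s-\eta(\theta)\|_{\theta,*}$.

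\subsection{The continuous-time HGD algorithm}

Assume that the MLE $\hat\theta$ exists and that $v=s-\eta(0)\neq0$. \citet{SK} observed that their continuous-time algorithm, started at $0$, follows the curve $\bar\theta$ defined by
\[
 \eta(\bar\theta(\tau))=s_\tau=\eta(0)+\tau v,\qquad0\leq\tau\leq1.
\]
Its length in the Fisher metric is $L=\int_0^1\|v\|_{\bar\theta(\tau),*}\,d\tau$. We discretise it by the short-step rule of interior-point methods, and count steps by length as in \citet{NT}.

\begin{description}
 \item[Input] The sample mean $s$, a valid constant $M$ and an integer $k\geq0$.
 \item[Output] An approximation $\theta$ to the MLE.
 \item[Algorithm]
\end{description}
\begin{enumerate}
 \item Set $\theta=0$ and $\tau=0$.
 \item Replace $\tau$ by $\min\{1,\ \tau+1/(5M\|v\|_{\theta,*})\}$.
 \item Replace $\theta$ by $\theta+\Sigma_\theta^{-1}(s_\tau-\eta(\theta))$. If $\tau<1$, go to Step 2.
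 \item Repeat the update in Step 3 another $k$ times and return $\theta$.
\end{enumerate}

\begin{theorem}\label{thm:hgd}
The algorithm makes at most $1+7ML+k$ Newton steps, and its output satisfies $\ell(\hat\theta)-\ell(\theta)\leq2^{-2^k}$. For the Bingham family on $S^{p-1}$, if $s$ has least eigenvalue $s_{\min}>0$, then
\[
 L\leq\sqrt p\,\log(2/s_{\min}).
\]
\end{theorem}

\begin{proof}
Put $\lambda=(M/2)\|s_\tau-\eta(\theta)\|_{\theta,*}$. Initially $\lambda=0$. If $\lambda\leq1/10$ before Step 2, then $\lambda\leq1/5$ for every $\tau$ between the old and new values. By \eqref{eq:newton}, Step 3 brings it back to at most $1/16$. Over that range of $\tau$, \eqref{eq:newton} and \eqref{eq:stable} also give $\|v\|_{\bar\theta(\tau),*}\geq\frac34\|v\|_{\theta,*}$. Hence every pass through Step 2, except possibly the last, covers a length of at least $3/(20M)$. In Step 4 we have $\lambda^+\leq2\lambda^2$, and \eqref{eq:gap} gives the stated accuracy.

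For the Bingham family, let $\psi^*(t)=\sup_\theta\{\ip{\theta}{t}-\psi(\theta)\}$, where $t>0$ has trace one and least eigenvalue $t_{\min}$. The expression in braces does not change if we shift $\theta$ so that its largest eigenvalue is $0$. Let $-a$ then be its least eigenvalue, and let $x_1$ be the coordinate along a top eigenvector. We have $\ip{\theta}{t}\leq-at_{\min}$ and $x^\top\theta x\geq-a(1-x_1^2)$. Therefore
\[
 \psi^*(t)\leq-\log P_0(1-x_1^2\leq t_{\min})
 \leq-\log\big(t_{\min}^{(p-1)/2}/p\big)\leq p\log(1/t_{\min}).
\]
Here we used the beta law of $1-x_1^2$ and the bound $t_{\min}\leq1/p$.

Put $\delta=ps_{\min}/2$. Then $s_{1+\delta}\geq(s_{\min}/2)I$, so the curve extends to $\tau=1+\delta$. The function $\tau\mapsto\psi^*(s_\tau)$ and its derivative vanish at $0$, and its second derivative is $\|v\|^2_{\bar\theta(\tau),*}$. By Taylor's formula and the Cauchy--Schwarz inequality,
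\[
 L^2\leq\psi^*(s_{1+\delta})\int_0^1\frac{d\tau}{1+\delta-\tau}\leq p\log^2(2/s_{\min}).\qedhere
\]
\end{proof}

Together with Theorem~\ref{thm:real}, this gives the step count in the abstract. If $s$ is diagonal, all iterates are diagonal. Each step then needs only the first and second derivatives of $\psi$ with respect to the eigenvalues, which are the quantities computed by \citet{SK}.

\subsection{Uniform likelihood theory}

Let $s$ now be the mean of $N$ independent observations from $P_\theta$. Let $W_N=2N\{\sup\ell-\ell(\theta)\}$ be the likelihood ratio statistic, which may be infinite.

\begin{theorem}\label{thm:wilks}
For every $\theta$ and $0<u\leq\sqrt N/M$, with probability at least $1-d/u^2$ the MLE exists and $\|\hat\theta-\theta\|_\theta\leq2u/\sqrt N$. Moreover,
\[
 \sup_\theta\,\sup_{t\geq0}\big|P_\theta(W_N\leq t)-P(\chi^2_d\leq t)\big|\lesssim\frac{Md^{3/2}}{\sqrt N}.
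\]
\end{theorem}

\begin{proof}
Put $\xi=\sqrt N\,\Sigma_\theta^{-1/2}(s-\eta(\theta))$ and $\kappa=M/(2\sqrt N)$. The Newton decrement at $\theta$ is $\kappa|\xi|$, and $\E|\xi|^2=d$. The first assertion follows from Markov's inequality and \eqref{eq:newton}.

Let $T$ be an affine function of $X$ with mean $0$ and variance $1$ under $P_\theta$. By \eqref{eq:upper} with $\rho=1/2$, we have $\E\cosh(T/M)\leq e^{1/M^2}\leq1+2/M^2$. Hence $\E T^4\leq48M^2$ and $\E|T|^3\leq7M$. It follows that
\[
 \E|\Sigma_\theta^{-1/2}(X-\eta(\theta))|^3\leq7Md^{3/2}.
\]
By the Berry--Esseen theorem of \citet{Ben}, the error of the normal approximation to $\xi$ on Euclidean balls is at most $c/\sqrt N$ times this moment.

For $0\leq u\leq u_0=1/(2\kappa)$, the inequalities \eqref{eq:gap} give
\[
 \{|\xi|\leq u-\kappa u^2\}\subset\{W_N\leq u^2\}\subset\{|\xi|\leq u+\kappa u^2\}.
\]
The density $q_d$ of $\chi_d$ satisfies $x^2q_d(x)=d\,q_{d+2}(x)\leq d$. So the interval between these two radii has $\chi_d$-probability at most $8\kappa d$. This proves the bound for $t\leq u_0^2$. For larger $t$, use monotonicity in $t$ and $P(\chi_d>u_0)\leq2\kappa\sqrt d$.
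\end{proof}

For each family in the table, the $\chi^2$ limit therefore holds along every sequence of parameters $\theta_N$. The concentrations may diverge at arbitrary and unequal rates, and eigenvalues may coalesce.

\section{Discussion}

For the Bingham distribution on the sphere, the number of Newton steps now has an explicit order of magnitude, and the sample size needed for likelihood inference does not depend on the parameter. The step count does not include the cost of evaluating $\psi$ and its derivatives.

Two things are left open. First, we have not obtained an absolute constant for real Grassmannians or for frames of unbounded rank, and for general real weights we have no rate in $p$. We expect an absolute constant in all these cases. The loss for Grassmannians comes entirely from the factor $(\det S)^{-1/2}$ in \eqref{eq:chart}.

Second, our constants are far too large to serve as practical step sizes. For instance, the proof of Theorem~\ref{thm:real} gives $c_2=210$. In the other direction, the $\chi^2_1$ limit at high concentration shows that the constant for the sphere is at least $2\sqrt2$.

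\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:needle}}\label{app:needle}

Let $f$ be a polynomial of degree at most two with $\mu(|f|<1)\geq1/4$ and $\mu(|f|>R)\geq1/4$. We must show that $R\lesssim K^{14}$, and we may assume that $R$ exceeds a large absolute constant. Put
\begin{gather*}
 W=(1+\tr S/K)^{r+4},\qquad G=\{S>I/K,\ \tr S<K\},\\
 A_1=G\cap\{|f|<1\},\qquad A_2=G\cap\{|f|>R\}.
\end{gather*}
By \eqref{eq:good}, $\mu(\tr S\geq K)\leq1/16$. Hence $\mu(A_i)>1/6\geq\E_\mu W/12$ for $i=1,2$.

We use the localisation lemma of \citet{LS}. It states that if two integrable lower semicontinuous functions on $\R^n$ have positive integrals, then both have positive integrals along some segment against a weight $l^{n-1}$, with $l$ affine and non-negative. Apply it to
\[
 \big(1_{A_i}-\tfrac1{12}W1_{\{S\geq I/K\}}\big)\,g\,(\det S)^{-\kappa},\qquad i=1,2.
\]
These are lower semicontinuous, since the $A_i$ are open and $\{S\geq I/K\}$ is compact. The latter set is also convex. We obtain an interval on a line, on which $S\geq I/K$, and a function $\rho=\varphi\,(\det S)^{-\kappa}$ on this interval, with $\varphi$ log-concave, such that
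\begin{align}
 \int W\rho=1,\qquad\int_{A_1}\rho>\frac1{12},\qquad\int_{A_2}\rho>\frac1{12}.
 \label{eq:needle}
\end{align}

On the line, $\{|f|<1\}$ consists of at most two bounded intervals. One of them, say $J$, satisfies $\int_{J\cap A_1}\rho>1/24$. Choose the coordinate $t$ so that $J$ has length one, rescaling $\rho$ to preserve \eqref{eq:needle}. Then $\rho\geq1/24$ at some point of $J\cap A_1$, which we take as $t=0$. Lagrange interpolation on $J$ gives $|f(t)|\lesssim(1+|t|)^2$, so $|t|\geq1$ and $R\lesssim t^2$ on $A_2$. Since $\int_{|t|\geq1}t^{-2}dt=2$, there is a point $b\in A_2$ with $\rho(b)\geq1/(24b^2)$. We may assume $b\geq1$. It remains to bound $b$.

On $G$ we have $\det S\geq K^{-r}$. By log-concavity,
\[
 \varphi\geq K^{-r/2}/(24b^2)\quad\text{on }[0,b].
\]
Let $D$ be the maximum of $\tr S$ on $[0,b]$, and suppose that $D\geq K$. Since $\tr S$ is concave and positive, $\tr S\geq D/4$ on $[b/4,3b/4]$. Also $\det S\leq D^r$. Thus \eqref{eq:needle} gives
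\[
 1\geq\frac b2\Big(\frac D{4K}\Big)^{r+4}\frac{(KD)^{-r/2}}{24b^2},
\]
that is, $D^{r/2+4}\leq48b\,(4K)^{r+4}K^{r/2}$. Whether or not $D\geq K$, we conclude that
\begin{align}
 D\lesssim K^3b^{1/4}.
 \label{eq:D}
\end{align}

For a unit vector $v$, the quadratic $v^\top S(t)v$ lies between $0$ and $D$ on $[0,b]$. Markov's inequality for polynomials gives $\|S'\|\leq4D/b$ in operator norm. Hence $|(\log\det S)'|\leq4rKD/b$. Combining this with the log-concavity of $\varphi$, we find for $0\leq t\leq b$ that
\begin{align*}
 \log\rho(t)&\geq(1-t/b)\log\rho(0)+(t/b)\log\rho(b)-4rKD\,t/b\\
 &\geq-\log24-\omega t/b,
\end{align*}
where $\omega=2\log b+4rKD\geq1$. Integration over $[0,b/\omega]$ gives $1\geq b/(24e\omega)$. By \eqref{eq:D} and $r\leq K$, we obtain $b\lesssim K^5b^{1/4}$. Therefore $R\lesssim b^2\lesssim K^{40/3}\leq K^{14}$.
\qed

\section{Proof of Lemma~\ref{lem:sphere}}\label{app:sphere}

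We take $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$. Let $V=1-|y|^2$, where $y$ has density proportional to $e^{-y^\top\Lambda y}$ on the unit ball. The law of $w$ is that of $V$ reweighted by $V^{-1/2}$.

By Pr\'ekopa's theorem, $P(V>v)$ is log-concave in $v$. Define $v_0$ by $P(V>v_0)=1/e$. Then
\[
 P(V\leq v)\leq v/v_0\quad(v\leq v_0),\qquad
 P(V>v)\leq e^{-v/v_0}\quad(v\geq v_0).
\]
It follows that $\E V^{\pm1/2}$ is within absolute factors of $v_0^{\pm1/2}$, and so $m(\Lambda)$ is within absolute factors of $v_0$. For $\varepsilon\leq1$, integration by parts gives $\E[V^{-1/2};V\leq\varepsilon v_0]\leq2\sqrt{\varepsilon/v_0}$. This proves \eqref{eq:small}. The exponential tail gives the first bound in \eqref{eq:mom}.

For the second, put $z_0=\pm\sqrt w$. Given the other coordinates, $(z_0,z_j)$ lies on a circle, with density proportional to $e^{-\lambda_jz_j^2}$. Exchanging $z_0$ and $z_j$ shows that $\E z_j^{2k}\leq\E w^k$. The signs of the $z_j$ are independent and uniform given their absolute values. By the inequalities of Khintchine and Jensen,
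\[
 \E(a^\top z)^{2k}\leq(2k)^k\,\E\Big(\sum_ja_j^2z_j^2\Big)^k\leq(2k)^k\,\E w^k.
\]

Next we show that $m(\Lambda)$ is non-decreasing in each $\lambda_j$, that is, $\operatorname{Cov}(w,z_j^2)\leq0$. A related inequality for normal laws truncated to a ball is due to \citet{MO}. Put $\lambda_0=0$, and let $f$ be the convolution on $(0,\infty)$ of the functions $t^{-1/2}e^{-\lambda_it}$, $0\leq i\leq n$. The vector $(w,z_1^2,\ldots,z_n^2)$ has as density on the simplex the product of these functions divided by $f(1)$. Multiplying the $i$-th function by $t$ multiplies its Laplace transform at $s$ by $1/\{2(s+\lambda_i)\}$.

Let $H$ be the function with Laplace transform $\hat f(s)/\{s(s+\lambda_j)\}$. Up to a positive constant,
\[
 H(t)=\int_{\R^{n+2}}(t-|y|^2)_+^{1/2}\exp\{-y^\top(\Lambda\oplus\lambda_jI_2)y\}\,dy,
\]
so $H$ is log-concave by Pr\'ekopa's theorem. With all functions evaluated at $1$, we have $f=H''+\lambda_jH'$ and
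\[
 \E w=\frac{H'+\lambda_jH}{2f},\qquad
 \E z_j^2=\frac{H'}{2f},\qquad
 \E wz_j^2=\frac H{4f}.
\]
Hence $\operatorname{Cov}(w,z_j^2)=(HH''-H'^2)/(4f^2)\leq0$.

The function $m$ depends only on the eigenvalues, so the upper bound in \eqref{eq:rank} follows. For the lower bound, order the eigenvalues increasingly. Weyl's inequalities give $\lambda'_j\geq\lambda_{j-r+1}$ for $j\geq r$. Deleting a coordinate is the limit of sending its eigenvalue to infinity, and so cannot decrease $m$. Thus
\[
 m(\Lambda')\geq m\big(0_{r-1}\oplus\diag(\lambda_1,\ldots,\lambda_{n-r+1})\big)\geq m(0_{r-1}\oplus\Lambda).
\]
In the last model the $r$ coordinates added to $z$ are exchangeable, and the sum of their squares has the law of $V$ reweighted by $V^{r/2-1}$. By log-convexity of moments,
\[
 m(0_{r-1}\oplus\Lambda)=\frac1r\,\frac{\E V^{r/2}}{\E V^{r/2-1}}
 \geq\frac1r\,\frac{\E V^{1/2}}{\E V^{-1/2}}=\frac{m(\Lambda)}r.
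\]
This completes the proof of \eqref{eq:rank}.
\qed

\end{document}
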